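# Identification of Altruism under an Unknown Analytic Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

What people do depends on what they want and on how they decide. Inverse reinforcement learning usually assumes the second in order to learn the first. We show that altruism can be identified while the decision rule remains unknown. Agents have intrinsic rewards that are linear in $d$ unknown features of a common outcome, and each puts a personal weight on its partners' rewards. One unknown real-analytic planner turns a group's effective rewards into behaviour, which may be a single number. We observe groups of $n$ agents from a population whose preferences have a density.

For $n\ge 5d+2$ we give a complete classification. Every explanation with the fewest features recovers almost every agent's altruism exactly, and the intrinsic rewards up to one linear map, unless the planner depends only on the sum of the effective rewards or only on their differences. In those two cases altruism is unidentifiable even when the planner is known. The classification fails for $2\le n\le d$. If the planner's derivative is injective somewhere, groups of three suffice, and so do pairs when $d\ge2$.

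## 1 Introduction

An agent who obstructs a colleague may be spiteful, or may simply plan badly. To tell which, an observer seems to need a model of how the agent decides. For people and for trained AI systems, such a model is rarely available.

Villin and Dimitrakakis [1] proposed separating altruism from intrinsic rewards by observing agents in different groups. One of their aims is to avoid restrictive assumptions on rationality. Their identification analysis, however, assumes logit quantal response equilibrium (QRE), known dynamics and a known temperature. Their main algorithm scores rewards by a gap from that same equilibrium.

There is reason to doubt that such assumptions can be removed. Armstrong and Mindermann [2] showed that when an agent's planner is unknown, its behaviour is compatible with every reward.

We show that regrouping does remove them for altruism, when rewards concern a common outcome and the population is large and shares an analytic planner. Different groups can have exactly the same effective rewards, and then behave alike under every planner. The pattern of these coincidences is rigid enough to determine how much each agent cares about others.

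**Contributions.** In this setting, with $d$ reward features and groups of size $n$:

1. For $n\ge5d+2$ we determine exactly which planners allow altruism to be identified (Theorem 1, Proposition 1). The answer is the same whether or not the planner is known.
2. We show that this classification requires $n>d$. For planners whose derivative is injective somewhere, we prove identification for all $n\ge2$ with $(n,d)\ne(2,1)$.
3. Under the same hypotheses, we allow countably many hidden classes of decision-makers and predict behaviour at new altruism levels. Over compact model classes, we obtain a consistent estimator from one noisy measurement per group (Corollaries 2–4).

## 2 Related Work

*Reward identification* in inverse reinforcement learning (IRL) is well understood for entropy-regularised agents seen under several dynamics [3, 4]. In games, Freihaut and Ramponi [5] work with QRE, Liu and Lin [6] allow other known shock distributions, and Virk et al. [7] allow an unknown temperature. Each specifies the response rule, at least up to a parameter.

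*Unknown rationality* has mostly led to negative results. Besides [2], Haile et al. [8] showed that QRE with unrestricted shocks can fit any behaviour in a game. Shah et al. [9] learn a planner from demonstrations, assuming some known rewards or near-optimality. Our result is consistent with [2]. We add a shared planner and the altruism structure, and rewards stay ambiguous up to a linear map, which includes the sign reversal of [2].

*Altruism* as a weight on others' welfare goes back at least to Sawyer [10]. We take the reward model and the idea of regrouping from [1], the closest earlier work. Cao et al. [11] recover altruism from equilibria of a specified mean field game. Bonhomme [12] uses changing teams to identify latent worker types from team output, without other-regarding preferences.

*Measurement from coincidences* is the idea behind conjoint measurement [13]. Ahuja et al. [14] likewise use a known latent mechanism to constrain an unknown invertible observation map. Our classification allows maps that are far from invertible.

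## 3 Preliminaries

**Rewards.** A group produces a common outcome, such as a state, a joint action or a trajectory. A reward is a linear function of $d\ge1$ features of that outcome, and we identify it with a vector in $\mathbb R^d$. The observer knows neither the features nor the dynamics.

**Agents and groups.** The population is a probability space. Each agent has a type $\theta=(r,\lambda)\in\mathbb R^d\times\mathbb R$, consisting of an intrinsic reward and an altruism level. A group consists of $n\ge2$ independent draws, placed in seats $1,\dots,n$. As in [1], the effective reward in seat $i$ is

$$R_i=r_i+\frac{\lambda_i}{n-1}\sum_{k\ne i}r_k. \tag{1}$$

We call $R=(R_1,\dots,R_n)$ the *profile*. An agent's intrinsic reward is the same in every seat. This covers the state-dependent rewards of [1], but not its terms in an agent's own action.

**Planners.** A *planner* is a real-analytic map $\Phi$ from a convex open set of profiles to a Euclidean space. Its value may be a joint policy or only an expected team score.

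Analyticity does not imply any degree of rationality. Let $\Phi_0$ be any bounded measurable rule, such as a selection of Nash equilibria, a learning algorithm or a biased heuristic. If the profile is perceived with nondegenerate Gaussian noise $Z$, then $R\mapsto\mathbb E\,\Phi_0(R+Z)$ is a planner.

## 4 Problem Formulation

### 4.1 Explanations

We observe the behaviour of almost every group, together with the identities of its members. An *explanation with $d$ features* consists of:

- a measurable assignment of types in a connected open set $\Theta\subset\mathbb R^{d+1}$;
- a planner $\Phi$ whose domain contains all profiles arising from $\Theta^n$, such that almost every group's behaviour equals $\Phi(R)$.

A direction $w\ne0$ is *idle* if the derivative of $\Phi$ along $w$ vanishes identically in every seat.

**Assumption 1.** The data come from an explanation whose types have a Lebesgue density and whose planner has no idle direction.

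Idle directions can always be projected out, so the second condition only says that $d$ counts the features that matter. The density may be confined to an arbitrarily small region, for example to mildly antisocial agents. Rewards and altruism may be dependent.

### 4.2 Objective

Some parsimony is necessary. If $\Phi$ is defined everywhere, one can declare everybody selfish and treat $\lambda$ as an extra reward feature. We therefore use as few features as possible.

We say that *altruism is identified* if every explanation with at most $d$ features gives almost every agent its true altruism level.

## 5 Identifying Altruism and Intrinsic Rewards

### 5.1 Planners That Hide Altruism

A planner is *pooling* if it depends only on $\sum_iR_i$. It is *comparative* if it depends only on the differences $R_i-R_j$. We regard such planners as defined on all profiles with an admissible sum, or admissible differences.

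**Proposition 1.** Let $c\ne0$.

1. Under a pooling planner, behaviour is unchanged if every $r$ is divided by $c$ and every $1+\lambda$ is multiplied by $c$.
2. Under a comparative planner, the same holds with $n-1-\lambda$ in place of $1+\lambda$.
3. If $2\le n\le d$, there is a model satisfying Assumption 1 whose planner is of neither kind and in which altruism is not identified.

The two rescalings fix $\lambda=-1$ and $\lambda=n-1$, the zero-sum and fully cooperative levels.

### 5.2 All Other Planners

In large groups these are the only obstructions.

**Theorem 1.** Let Assumption 1 hold, together with one of the following:

- **(a)** $n\ge5d+2$, and $\Phi$ is neither pooling nor comparative;
- **(b)** $(n,d)\ne(2,1)$, and the derivative of $\Phi$ is injective at some profile.

Then no explanation has fewer than $d$ features. For every explanation $(\tilde r,\tilde\lambda,\tilde\Phi)$ with $d$ features, there is an invertible matrix $A$ such that

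$$\tilde\lambda=\lambda,\qquad \tilde r=Ar\qquad\text{for almost every agent.}$$

Moreover, $\tilde\Phi(AR_1,\dots,AR_n)=\Phi(R)$ wherever both sides are defined.

The matrix $A$ is unavoidable, since it only changes the basis of the unknown features. Combining the theorem with Proposition 1 gives the classification.

**Corollary 1.** Under Assumption 1 with $n\ge5d+2$, the following are equivalent:

1. Altruism is identified.
2. Altruism is identified among explanations that use the true planner.
3. The planner is neither pooling nor comparative.

Case (b) applies to logit play in Markov games. At zero rewards, the soft best response is uniform whatever the partners do. So a QRE branch passes analytically through the uniform policy, and its derivative is proportional to the advantage function of that policy. It is injective if no nonzero reward has zero advantage in any seat.

**Intuition.** Given the total intrinsic reward of a group, each member can move along a line of types without changing its effective reward. Several members can move at once and preserve the total, and no planner notices. A rival explanation has its own invisible moves. Alternating the two kinds produces further invisible moves. Unless the explanations agree, there are so many of these that the planner can see only sums or only differences.

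### 5.3 Hidden Classes of Decision-Makers

**Corollary 2.** Give each agent a hidden class from a countable set, and let a group's planner depend on its members' classes. Allow explanations their own countable set of classes. Suppose that, for each true class, groups drawn from that class satisfy the hypotheses of Theorem 1 with the same $d$. Then altruism is identified.

## 6 Synthesis and Inference

A main use of inferred preferences in [1] is to produce behaviour at new altruism levels. The ambiguity $A$ does not affect this.

**Corollary 3.** Under the hypotheses of Theorem 1, take any explanation with $d$ features. For almost every group, it correctly predicts behaviour after any change of the members' altruism levels, provided both planners are defined at the resulting profiles.

For finite data, suppose the true types lie in a compact set $K\subset\Theta$. Let $\mathcal F\ni\Phi$ be a family of planners with a common domain, compact in the uniform norm on the profiles arising from $K^n$. Draw $m$ agents, then $N$ independent uniformly random groups of distinct agents among them. Record one measurement per group. Given the groups, the measurements are independent, uniformly bounded and unbiased.

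**Corollary 4.** Under the hypotheses of Theorem 1, fit types in $K$ and a planner in $\mathcal F$ by least squares. If $m\to\infty$ and $N/m\to\infty$, then $\frac1m\sum_i|\hat\lambda_i-\lambda_i|\to0$ in probability.

## 7 Conclusion

For rewards on a common outcome and a shared analytic planner, knowing the planner adds nothing to the identifiability of altruism once $n\ge5d+2$. The smallest group size beyond which our classification holds lies between $d+1$ and $5d+2$. Its exact value remains open, as do convergence rates, efficient algorithms, and rewards attached to an agent's own action.

## Appendix: Omitted Proofs

| Symbol | Meaning |
|---|---|
| $\mu,\ \nu,\ t,\ u$ | $\lambda/(n-1),\ \ 1-\mu,\ \ 1/\nu,\ \ \nu r$ |
| $S,\ M$ | $\sum_k r_k,\ \ \sum_k\mu_k$ |
| $D_k$ | $\nu_k(r_k-S)$ |
| $\varphi,\ B$ | any coordinate of $\Phi$, and $B=\varphi(R)$ |
| $\xi_k,\ \eta$ | $\partial\varphi/\partial R_k,\ \ \sum_k\mu_k\xi_k$ |

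A *configuration* is a tuple $(\theta_1,\dots,\theta_n)$. By (1),

$$R_k=u_k+\mu_kS=S+D_k,\qquad r_k=S+t_kD_k .$$

For fixed altruism levels, the map $r\mapsto R$ is given by the $n\times n$ matrix $\operatorname{diag}(\nu)+\mu\mathbf 1^\top$, whose determinant is

$$\Big(\prod_k\nu_k\Big)\sum_k\Big(t_k-\frac{n-1}{n}\Big). \tag{2}$$

**Proof of Proposition 1.** Parts 1 and 2 follow from

$$\sum_iR_i=\frac1{n-1}\sum_{i\ne k}(1+\lambda_i)r_k,\qquad R_i-R_j=D_i-D_j .$$

For part 3, take $\Phi=R_1\wedge\dots\wedge R_n$ and types with $0<\lambda<n-1$. This planner has no idle direction and is neither pooling nor comparative. By (2), it equals $\sum_k(t_k-\frac{n-1}n)\,u_1\wedge\dots\wedge u_n$. Halving every $u$ and multiplying every $t-\frac{n-1}n$ by $2^n$ preserves it and changes every $\lambda$. ∎

### A.1 Matchings, slides and trades

A *matching* between two planners without idle directions is an analytic diffeomorphism $f:U\to\tilde U$ between connected open sets of types such that

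$$\Phi(R(\theta_1,\dots,\theta_n))=\tilde\Phi(R(f\theta_1,\dots,f\theta_n))\quad\text{on }U^n .$$

We require that $r,\mu,\nu,1+\lambda$ vanish nowhere on $U$ or $\tilde U$. A tilde marks a quantity computed from $f\theta$ and $\tilde\Phi$. Every statement about matchings has a mirror image with the tildes exchanged. By (2), $dR$ and $d\tilde R$ are onto everywhere on $U^n$.

*Generic* means outside the zero set of a nonzero analytic function. Analytic identities proved generically or locally hold throughout.

The differential of $B$ in the type of agent $i$ is

$$d_iB=\xi_i\cdot(du-S\,d\nu)+\eta\cdot dr=(\nu\xi_i+\eta)\cdot dr+\xi_i\cdot(r-S)\,d\nu, \tag{3}$$

evaluated at $\theta_i$. It also equals the same expression with tildes.

For a frozen vector $S$, let $X=X_S=\partial_\nu+S\cdot\partial_u$. This is a constant vector field in the coordinates $(u,\nu)$. Its integral lines are $r=S+tD$ with $D$ fixed, so $Xr=-t^2D$ and $X^2r=2t^3D$. In particular, $X^2(\alpha\cdot r)=0$ on $U$ forces $\alpha=0$.

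A *slide* moves some agents along their lines while preserving $S$. It preserves $R$ and every $\xi_k$. A *trade* on a set $H$ of seats is an infinitesimal slide:

$$Y=\sum_{h\in H}c_hX^{(h)},\qquad\sum_hc_h\,Xr(\theta_h)=0,$$

where $X^{(h)}$ acts on $\theta_h$. It satisfies $Y\eta=-\sum_hc_h\xi_h$.

We use three facts repeatedly.

**(F1)** Let $n>d$. Near a generic configuration, $R$, $S$ and any $n-d$ of the $t_k$ form coordinates. Indeed, the other $t_k$ solve the linear system $\sum_kt_k(R_k-S)=-(n-1)S$. Since $r_i=(1-t_i)S+t_iR_i$ and $t_i\ne1$, we can also vary $R$ and $\theta_i$ independently.

**(F2)** Take $q<n$ analytic functions of $(\theta,S)$. At a generic configuration, freeze $S$. A linear combination of these functions that vanishes at $q$ of the agents then vanishes on $U$. Indeed, an evaluation minor of the largest possible rank is a nonzero analytic function of those $q$ types and $S$. One further agent varies $S$ freely.

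**(F3)** The vectors $\xi_k$, over all seats, all coordinates $\varphi$ and any open set of configurations, span $\mathbb R^d$. Otherwise analyticity gives an idle direction.

Let $\mathcal V$ be the span of the coordinate functions of $1,r,u,\nu$. Let $\mathcal H$ be the span of the $2d$ coordinates of $r$ and $\tilde r$.

**Lemma 1.** Let $h$ be analytic on $U$.

1. If $X_S^2h\in X_S^2\operatorname{span}(r)$ for an open set of $S$, then $h\in\mathcal V$.
2. If $X_Sh\in X_S\operatorname{span}(r)$ for an open set of $S$, then $h$ is affine in $r$.

*Proof.* In part 1, along each line $u=D+\nu S$, the function $h$ equals $\alpha_S\cdot D/\nu$ plus an affine function of $\nu$. So $X_S^3(\nu h)=0$ for an open set of directions, and $\nu h$ is a polynomial $Q(u,\nu)$ of degree at most two. Setting $\nu=0$ in the polynomial identity along a line gives $Q(D,0)=\alpha_S\cdot D$. Hence $h\in\mathcal V$.

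In part 2, use part 1 to write $h=\alpha\cdot r+c+\nu L(r)$ with $L$ affine. The function $X_S(\nu L)=L(S)$ is constant and lies in $X_S\operatorname{span}(r)$, so it is zero. Thus $L=0$. ∎

**Lemma 2.** Fix a generic configuration, a set $J$ of at least $4d+1$ seats, and numbers $(q_i)_{i\in J}$. Suppose that here, and after every small slide of $J$ that also preserves $\tilde S$, some $\psi\in X\mathcal H$ satisfies $\psi(\theta_i)=q_i$ for all $i\in J$. Then $X\psi=0$ on $U$.

*Proof.* Fix $i\in J$. Choose disjoint sets of $2d$ anchors and $2d$ compensators in $J\setminus\{i\}$.

Increments of $(r,\tilde r)$ along lines lie in the span of all values of $X(r,\tilde r)$. By (F2), the values at the compensators already span this space. By the implicit function theorem, the compensators can therefore offset any small move of $i$ along its line, preserving $(S,\tilde S)$.

The anchors do not move, and by (F2) they determine $\psi$. So $\psi$ is constant along the line of $i$, and $X\psi(\theta_i)=0$. This holds for all $i\in J$, and (F2) applied to $X^2\mathcal H$ finishes the proof. ∎

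### A.2 From explanations to matchings

**Lemma 3.** Under the hypotheses of Theorem 1, every explanation has at least $d$ features. If it has $d$, then almost every agent's pair $(\theta,\tilde\theta)$ lies on the graph of one of countably many matchings, each of positive probability.

*Proof.* Let $F(\theta)$ list $d+1$ numbers. Each is a coordinate of behaviour when type $\theta$ takes a prescribed seat among prescribed partners. We claim that some such $F$ has a nonzero Jacobian determinant somewhere.

Otherwise, at every $\theta$ there is a tangent vector $v\ne0$ killed by $d_iB$ for all seats, partners and $\varphi$. Put $w(\theta)=dr(v)$, and work with the identity matching on a small open set.

In case (b), $v$ must generically be killed by $d_iR$. This gives $\mu_kw=0$ for $k\neq i$, and then $(r-S)\,d\nu(v)=0$. So $v=0$, a contradiction.

In case (a), differentiate $d_iB(v)=0$ along a trade of the other agents. By (3), $\sum_kc_k\,\xi_k\cdot w=0$ for every such trade. Hence $\xi_k\cdot w=X(\alpha\cdot r)(\theta_k)$ for some $\alpha$ and all $k\ne i$. Lemma 2 gives $\alpha=0$. By (F1), $\xi_k\cdot w(\theta_i)=0$ on an open set of profiles with $\theta_i$ fixed. Using two different seats $i$, (F3) gives $w=0$ at generic types. Then (3) says $\xi_i\cdot(R_i-S)=0$. Varying $S$ gives $\xi_i=0$ for all $i$, a contradiction.

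This proves the claim. By analyticity, the density assumption and Fubini's theorem, we can take the partners from the population so that $F$ is still generically regular and $F(\theta)=\tilde F(\tilde\theta)$ almost surely.

Now $F(\theta)$ has a density on $\mathbb R^{d+1}$. By Sard's theorem, $d\tilde F$ almost surely has rank $d+1$. So the explanation has at least $d$ features. If it has exactly $d$, then it has no idle direction, and almost every pair $(\theta,\tilde\theta)$ lies on one of countably many local branches of $\tilde F^{-1}\circ F$.

Discard the null set where a nonvanishing requirement fails, and the branches of probability zero. On each remaining branch, the matching identity holds on a subset of $U^n$ of positive measure, hence on $U^n$. ∎

### A.3 Large groups

In this subsection $n\ge5d+2$ and $f$ is a matching.

**Lemma 4.** At a generic configuration, $(R,\tilde S)$ is a submersion. Thus $\tilde S$ can be varied freely with every $\xi_k$ fixed.

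*Proof.* Suppose not. Then at every configuration, $\ell\cdot d\tilde S=\sum_kp_k\cdot dR_k$ for some $\ell\ne0$ and some $p_k$. Put $\pi=\sum_k\mu_kp_k$. At $\theta_k$ we have

$$d(\ell\cdot\tilde r-\pi\cdot r)=p_k\cdot(du-S\,d\nu).$$

Define

$$G_S=\{(\ell,\pi):X_S(\ell\cdot\tilde r-\pi\cdot r)=0\text{ on }U\},\qquad p=\partial_u(\ell\cdot\tilde r-\pi\cdot r).$$

For elements of $G_S$, the function $p$ is constant along lines and linear in $(\ell,\pi)$. By (F2), at a generic configuration the linear map

$$G_S\to\mathbb R^d,\qquad(\ell,\pi)\mapsto\pi-\sum_k\mu_kp(\theta_k)$$

has a nonzero kernel. Taking limits of unit vectors, this holds at every configuration.

Fix $\theta$. Place two agents at $\theta$ and the rest at an arbitrary $\theta'$. Within either cluster, sliding two agents to $t\pm\varepsilon$ preserves $S$ and changes the cluster's total $\mu$. So $\pi-M_1p(\theta)-M_2p(\theta')$ has a nonzero kernel for all $(M_1,M_2)$ in a rectangle. This is a polynomial condition, so it holds for all $(M_1,M_2)$.

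Take $M_1=-\nu(\theta)$ and $M_2=0$. We obtain a nonzero $(\ell,\pi)\in G_S$ with $\pi+\nu p(\theta)=0$, and necessarily $\ell\ne0$. For $h=\ell\cdot\tilde r$, this equation says $\partial_rh(\theta)=0$ in the coordinates $(r,\nu)$.

Since $d\tilde r$ has rank $d$, that condition determines $\ell$ up to scale. So one $h$ serves for all $\theta'$, and thus for an open set of $S$. By Lemma 1, $h$ is affine in $r$. Its gradient vanishes, so it is constant, contradicting $\ell\ne0$. ∎

**Lemma 5.** There are affine maps $L,\tilde L$ such that $\tilde r-\nu L(r)$ is affine in $r$ and $r-\tilde\nu\tilde L(\tilde r)$ is affine in $\tilde r$. For all seats $i,j$ and all $s\in\mathbb R^d$,

$$(\xi_i-\xi_j)\cdot\tilde L(s)=0=(\tilde\xi_i-\tilde\xi_j)\cdot L(s),\qquad \xi_i\cdot\tilde L(\tilde S)=\tilde\xi_i\cdot L(S). \tag{4}$$

*Proof.* Let $\tilde Y=\sum_hc_h\tilde X^{(h)}$ be a mirror trade on a set $H$ of $d+1$ seats, and let $i\notin H$. Differentiating (3) and its mirror along $\tilde Y$ gives

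$$\tilde Y\xi_i\cdot(du-S\,d\nu)-(\xi_i\cdot\tilde YS)\,d\nu+\tilde Y\eta\cdot dr=\tilde Y\tilde\eta\cdot d\tilde r. \tag{5}$$

Evaluating on $X$, we get

$$-\xi_i\cdot\tilde YS=\psi(\theta_i),\qquad\psi=X(\tilde Y\tilde\eta\cdot\tilde r-\tilde Y\eta\cdot r)\in X\mathcal H. \tag{6}$$

Slide the agents outside $H$ while preserving $\tilde S$. Then $\tilde Y$ remains a mirror trade, and $\xi_i\cdot\tilde YS$ is unchanged. There are at least $4d+1$ such agents, so Lemma 2 gives $X\psi=0$. Hence $\sum_hc_h\tilde\xi_h$ lies in the subspace

$$P_S=\{\ell:X_S^2(\ell\cdot\tilde r)\in X_S^2\operatorname{span}(r)\}.$$

Mirror trades on $d+1$ seats span all mirror trades. So for each $w\perp P_S$ there is an $\alpha$ with $\tilde\xi_k\cdot w=\tilde X(\alpha\cdot\tilde r)(\theta_k)$ for all $k$. Mirror slides that preserve $S$ change neither $P_S$ nor $\tilde\xi_k$. The mirror of Lemma 2 therefore gives $\alpha=0$, and so $\tilde\xi_k\in P_S$.

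By the mirror of Lemma 4, $S$ ranges over an open set with $\tilde\xi_k$ fixed. Lemma 1 gives $\tilde\xi_k\cdot\tilde r\in\mathcal V$. By (F3), all coordinates of $\tilde r$ lie in $\mathcal V$. This yields $L$, and symmetry yields $\tilde L$.

Now $\psi=\tilde Y\tilde\eta\cdot L(S)+X(\alpha\cdot r)$ for some $\alpha$, and $X\psi=0$ forces $\alpha=0$. Also $\tilde YS=\tilde L(\tilde S)\sum_hc_h$. The function $1$ and the coordinates of $\tilde X\tilde r$ are linearly independent, so by (F2) we may choose the trade with $\sum_hc_h=1$. Then (6) reads

$$\xi_i\cdot\tilde L(\tilde S)=\sum_hc_h\,\tilde\xi_h\cdot L(S).$$

The right side is independent of $i\notin H$. Varying $\tilde S$ by Lemma 4 gives the first identity in (4). Its mirror gives the second, and the third follows. ∎

**Lemma 6.** If $\Phi$ is not pooling, then $\tilde r$ is affine in $r$.

*Proof.* Choose linear coordinates $r=(x,y)$ and $\tilde r=(x+c,\tilde y)$, where $x$ spans those linear functions of $r$ that are affine in $\tilde r$. The values of $\tilde L$ span the $y$-directions, and those of $L$ span the $\tilde y$-directions. By (4), the components $\xi^y=\xi_i^y$ and $\tilde\xi^y=\tilde\xi_i^y$ do not depend on $i$. So $\Phi$ depends only on the $x$-profile $R^x$ and on $\sum_kR_k^y$.

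As $\Phi$ is not pooling, $x$ is nonempty. Suppose that $y$ is nonempty too.

*Step 1: $\nu\in\tilde{\mathcal V}$ and $\tilde\nu\in\mathcal V$.* By (3), $\partial_{y_i}B=(\nu_i+M)\xi^y$. Take a mirror trade on $d+2$ seats with $\sum_hc_h=0$. Then $\tilde Y\tilde\eta$ has no $y$-component, so the right side of (5) vanishes on $\partial_y$. For each $i$ outside the trade,

$$(\nu_i+M)\,\tilde Y\xi^y+(\tilde YM)\,\xi^y=0.$$

Using two agents with different $\nu_i$, and a $\varphi$ with $\xi^y\neq0$, we get $\tilde YM=0$.

Thus the $d+2$ functions $\tilde X\tilde r,1,\tilde X\nu$ have a singular evaluation matrix at these seats. By (F2) they are linearly dependent. The first $d+1$ are independent, so $\tilde X^2\nu\in\tilde X^2\operatorname{span}(\tilde r)$. Lemma 1 gives $\nu\in\tilde{\mathcal V}$, and symmetry gives $\tilde\nu\in\mathcal V$.

*Step 2: $\nu$ does not depend on $\tilde y$.* Suppose that some coordinate field $v=\partial/\partial\tilde y^a$, in the coordinates $(\tilde r,\tilde\nu)$, has $v\nu\ne0$ at some point.

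On the level set of $\tilde\nu$ through that point, $(x,y,\nu)$ is affine in $\tilde r$. There $v$ is a constant vector $(0,v^y,v^\nu)$ with $v^\nu\ne0$. The level set therefore contains a graph $y=Ex+e_1\nu+e_0$ over an open set of $(x,\nu)$.

Put agents $i$ and $j$ on this graph. The mirror of (3) gives $d_iB(v)=d_jB(v)$, since $\tilde\nu_i=\tilde\nu_j$. Write $\chi_k=\xi_k^x+E^\top\xi^y$. By (3), this equality becomes

$$t_i\,\chi_i\cdot(R_i^x-S^x)-t_j\,\chi_j\cdot(R_j^x-S^x)+(\nu_i-\nu_j)\,\xi^y\cdot(e_1+v^y/v^\nu)=0.$$

By (F1) applied to the types $(x,\nu)$, we can vary $t_i$ and $S^x$ with $R^x$ and $t_j$ fixed. A third agent's $y$ restores $\sum_kR^y_k$, because generically $\nu_k+M\ne0$. So all $\xi_k$ stay fixed.

The functions $t_i,1/t_i,1$ are linearly independent, so $\chi_i\cdot(R_i^x-S^x)=0$. Varying $S^x$ gives $\chi_i=0$. Then $\xi_i$ is independent of $i$ and $\Phi$ is pooling, a contradiction.

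*Step 3: the remaining case is impossible.* By Steps 1 and 2, $\nu=\tilde a(x)\tilde\nu+\tilde b(x)$ with affine coefficients. Since $\tilde\nu\in\mathcal V$, the function $1/\tilde a$ is affine too. So $\tilde\nu=a\nu+b(x)$ for a constant $a\ne0$.

Write $\partial\tilde y/\partial y=A+\nu C$. Comparing the two expressions for $\partial_{y_i}B$, with gradients written as rows, gives

$$(\nu_i+M)\,\xi^y=(\tilde\nu_i+\tilde M)\,\tilde\xi^y(A+\nu_iC).$$

By (F2), this holds with $\theta_i$ replaced by any type in $U$. The coefficients of $\nu^2$ and $\nu$ give $\tilde\xi^yC=0$ and $\xi^y=a\tilde\xi^yA$. By (F3), $C=0$ and $A$ is invertible.

So $L$ depends on $x$ alone, and solving for $y$ gives $\tilde L=-A^{-1}L(x)/a$. The last identity in (4) becomes

$$\tilde\xi^y\cdot\big(L(\tilde S^x-c)+L(\tilde S^x-nc)\big)=0.$$

Varying $\tilde S$ by (F1) and applying (F3) gives $L=0$. Then $\tilde r$ is affine in $r$, so $y$ is empty after all. ∎

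**Lemma 7.** If $\Phi$ is neither pooling nor comparative, then $f(r,\lambda)=(Ar,\lambda)$ for an invertible $A$.

*Proof.* By Lemma 6 and a linear change of features, $\tilde r=r+c$. Write $\tilde\nu=g(r,\nu)$, so that $g_\nu\ne0$. Define

$$z=r-S,\qquad e=(n-1)c,\qquad\zeta=\tilde\eta-\eta,$$
$$\rho=g/g_\nu,\qquad\gamma=g_r/g_\nu,\qquad\sigma=\rho+\gamma\cdot(z-e).$$

Comparing (3) with its mirror at $\theta_i$ gives

$$g\,\tilde\xi_i=\nu\xi_i-\zeta-(\xi_i\cdot z)\gamma,\qquad g_\nu\,\tilde\xi_i\cdot(z-e)=\xi_i\cdot z. \tag{7}$$

Eliminating $\tilde\xi_i$,

$$(\xi_i\cdot D_i)\,\sigma=(\nu\xi_i-\zeta)\cdot(D_i-\nu e). \tag{8}$$

Equation (8) for $d$ generic anchors determines $\zeta$. So $\zeta$ is constant under slides that fix the anchors. Using $d$ compensators, (8) therefore holds along the line of $i$ with $\xi_i,D_i,\zeta$ constant. For any $i$ and $\varphi$ with $\xi_i\not\equiv0$, it follows that

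$$X^3\sigma=0,\qquad X^2\sigma(\theta_i)=-\frac{2\,\xi_i\cdot e}{\xi_i\cdot(R_i-S)}. \tag{9}$$

*Step 1: $e=0$.* The identity $X_S^3\sigma=0$ holds for all $\theta$ and $S$. Differentiating it in $S$ and applying $X_S$ gives $X_S^4\gamma=0$. The functions $\gamma$ and $\sigma+\gamma\cdot S$ are thus independent of $S$ and killed by every $X_S^4$. They are therefore polynomials in $(u,\nu)$.

Fix $R$ and $\nu_i$, and vary $S$. Since $u_i=R_i-\mu_iS$, the fraction in (9) is a polynomial in $S$. Its numerator is constant and its denominator is not, so $\xi_i\cdot e=0$. By (F3), $e=0$.

*Step 2: the form of $g$.* Now (8) gives $X\sigma=1$. In the coordinates $(r,\nu)$ we have $\nu X=\nu\partial_\nu-z\cdot\partial_r$. Separating degrees in $z$ gives

$$\rho_\nu=1,\qquad\nu\gamma_\nu-\gamma=\rho_r,\qquad z^\top\gamma_rz=0\ \text{ for all }z.$$

The first equation says $g=a(r)\nu+b(r)$. The second says $2b_r=b\,a_r/a$. The coefficient of $\nu$ in the third says that $\log|a|$ is affine. Hence $a=a_0\exp(\beta\cdot r)$ and $b=b_0\exp(\beta\cdot r/2)$. The rest of the third equation says $b_0\beta=0$. Therefore

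$$g=a_0\exp(\beta\cdot r)\,\nu+b_0,\qquad b_0\beta=0,\qquad\gamma=\nu\beta.$$

*Step 3: $\beta=0$ and $b_0=0$.* Substituting (7) into $\zeta=\tilde\eta-\eta$ gives

$$\zeta=\sum_k\big(\tilde\xi_k-\xi_k+\zeta+(\xi_k\cdot D_k)\beta\big).$$

So $\sum_k\tilde\xi_k$ is constant under slides that fix $d$ anchors. These slides are cut out by linear equations in the $t_k$. Along them, by (7),

$$\tilde\xi_k=\frac{\xi_k-t_k\big(\zeta+(\xi_k\cdot D_k)\beta\big)}{a_0\exp\big(\beta\cdot(S+t_kD_k)\big)+b_0t_k}. \tag{10}$$

Given $k$, take two slide directions that move $t_k$ and otherwise use disjoint sets of $d$ compensators. The mixed second derivative of the sum vanishes, so (10) is affine in $t_k$.

If $\beta\ne0$, then $b_0=0$ and generically $\beta\cdot D_k\ne0$. Affinity then forces $\xi_k=0$ for all $k$, contradicting (F3). If $b_0\ne0$, it forces $\xi_k=-a_0\zeta/b_0$ for all $k$, so $\Phi$ is pooling.

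*Step 4: $a_0=1$.* We now have $\tilde r=r$ and $\tilde\nu=a_0\nu$, so

$$\tilde R_k=a_0R_k+(1-a_0)S. \tag{11}$$

By (F1), we may differentiate $\varphi(R)=\tilde\varphi(\tilde R)$ separately in $R$ and $S$. This gives $\xi_k=a_0\tilde\xi_k$ and $(1-a_0)\sum_k\tilde\xi_k=0$. If $a_0\ne1$, then $\sum_k\xi_k=0$ and $\Phi$ is comparative. ∎

### A.4 Small groups

**Lemma 8.** In case (b), every matching has the form $f(r,\lambda)=(Ar,\lambda)$.

*Proof.* The derivative of $\Phi$ is generically injective, so generically $\ker d\tilde R\subset\ker dR$. Both kernels have dimension $n$ everywhere, so they coincide on $U^n$.

*The case $n\ge3$.* Work near a configuration of identical agents, where agent 3 can adjust $S$ freely. If $D_1$ and $D_2$ are parallel, agents 1 and 2 have a trade $Y$ between themselves. Since $0=Y\tilde R_3=\tilde\mu_3Y\tilde S$, it preserves $\tilde S$.

First put both agents on the same line $r=S+tD$. Then $d\tilde r/dt$ is the same at both points, so $\tilde r$ is affine in $t$ along the line. In the coordinates $(r,t)$ these lines are straight and have an open set of directions. Hence $\tilde r=Ar+bt+c$.

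Next take $r_1=r_2$ and $t_1\ne t_2$. The trade has $\dot t_1/t_1+\dot t_2/t_2=0$, and $Y\tilde S=b(\dot t_1+\dot t_2)$. So $b=0$. Normalise $A=I$.

With $g,z,e$ as in Lemma 7, the equation $Y\tilde R_1=0$ reads

$$(\nu g_\nu-z\cdot g_r)(z-e)=gz.$$

Separating degrees in $z$ gives $g_r=0$, $e=0$ and $g=a_0\nu$. So (11) holds. Finally, $S$ is not constant on the fibres of $R$, as one sees by changing one $t_k$ in $\sum_kt_k(R_k-S)=-(n-1)S$. Hence $a_0=1$.

*The case $n=2$, $d\ge2$.* In the coordinates $(r_1,\lambda_1;r_2,\lambda_2)$, the kernel of $dR$ is spanned by

$$Z=(\lambda_1r_1,\ 0;\ -r_1,\ 1-\lambda_1\lambda_2)$$

and the analogous vector with the seats exchanged. Generically, the kernel projects isomorphically onto the plane of agent 1 spanned by $(r_1,0)$ and $(-r_2,1-\lambda_1\lambda_2)$. As $\theta_2$ varies, these planes have only the line through $(r_1,0)$ in common.

The same holds with tildes, so $df(r,0)=\kappa(\theta)\,(\tilde r,0)$ for a nonzero scalar $\kappa$. Consequently $Z=(\kappa\lambda/\tilde\lambda)(\theta_1)\,\tilde Z$. Applying both sides to $\tilde r(\theta_2)$ gives

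$$\tilde r_r(\theta_2)\,r_1-(1-\lambda_1\lambda_2)\,\tilde r_\lambda(\theta_2)=(\kappa\lambda\tilde r/\tilde\lambda)(\theta_1).$$

The right side is independent of $\theta_2$. So $\tilde r_r$, $\tilde r_\lambda$ and $\lambda\tilde r_\lambda$ are constant, which gives $\tilde r=Ar+c$.

The display now reads $Ar=\kappa\lambda\tilde r/\tilde\lambda$, while the definition of $\kappa$ gives $Ar=\kappa\tilde r$. Thus $\tilde\lambda=\lambda$. Since $Ar$ is parallel to $Ar+c$ on an open set and $d\ge2$, we get $c=0$. ∎

### A.5 The main results

**Proof of Theorem 1.** By Lemmas 3, 7 and 8, $\tilde\lambda=\lambda$ almost surely, and on each matching $\tilde r=Ar$. It remains to show that all matchings have the same matrix.

Take two of them, on $U$ and $U'$, with matrices normalised to $I$ and $A$. Both have positive probability, so the two explanations agree on $U'\times U^{n-1}$ by analyticity. With $\Delta=(A-I)r_1$, we have there

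$$\tilde S=S+\Delta,\qquad\tilde R_1=R_1+\Delta,\qquad\tilde R_k=R_k+\mu_k\Delta\quad(k\ge2).$$

In case (b), $\ker dR=\ker d\tilde R$ generically. So $\Delta$ and $\mu_2\Delta$ are both constant along the fibres of $R$. By (2), $\mu_2$ varies along generic fibres. Hence $\Delta=0$ and $A=I$.

In case (a), the derivation of (8) applies to each $i\ge2$, with $g=\sigma=\nu$ and $e=\Delta$. Slide $i$ while agent 1 and $d$ anchors stay fixed. The coefficient of $\nu^2$ gives $\xi_i\cdot(A-I)r_1=0$. By (F1), $r_1$ varies freely with $R$ fixed, so $\xi_i^\top(A-I)=0$. Repeating this with the agent from $U'$ in another seat covers $i=1$. By (F3), $A=I$.

Finally, $\tilde\Phi(AR_1,\dots,AR_n)=\Phi(R)$ holds on an open set. It therefore holds on the whole convex set where both sides are defined. ∎

**Proof of Corollary 2.** Condition on any pair of a true class and a fitted class that has positive probability. The conditional law of types still has a density, and each explanation now uses one planner. Apply Theorem 1, and take the union over the countably many pairs. ∎

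**Proof of Corollary 3.** Formula (1) is linear in the intrinsic rewards. So $\tilde R_k=AR_k$ for any common choice of altruism levels, and Theorem 1 gives equal behaviour. ∎

**Proof of Corollary 4.** For each $\varepsilon>0$, the fitted predictions have a uniform $\varepsilon$-net of size $\exp(C_\varepsilon m)$. Since $N/m\to\infty$, Hoeffding's inequality and a union bound show that the empirical squared loss converges uniformly to its mean over all groups. The truth is a candidate, so the fit's mean squared prediction error tends to zero in probability. Including groups with a repeated agent changes this error by $O(1/m)$.

Consider pairs $(\pi,\tilde\Phi)$, where $\pi$ is a probability law for $(\theta,\tilde\theta)$ on $K\times K$ and $\tilde\Phi\in\mathcal F$. They form a compact space. On it, the first marginal of $\pi$ and the two quantities

$$\int\|\Phi(R)-\tilde\Phi(\tilde R)\|^2\,d\pi^{\otimes n},\qquad\int|\tilde\lambda-\lambda|\,d\pi$$

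are continuous. Suppose the first quantity vanishes and the first marginal is the true law. Then Theorem 1, applied to the population $(K\times K,\pi)$, shows that the second vanishes.

By compactness, the second quantity is small whenever the first is small and the marginal is close to the true law. Apply this to the empirical law of $(\theta_i,\hat\theta_i)$ and the fitted planner. ∎
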